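# Near-Tight Lower Bounds for Symmetric Gossip Methods on Non-Convex Problems under Every Data Placement on a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gossip methods can benefit from data that are well mixed across a large sparse network. Call a first-order method *symmetric* if all agents run one deterministic rule from a common state, and the rule distinguishes neither opposite neighbors nor the labels of the model coordinates. Distributed gradient descent, gradient tracking, EXTRA, accelerated gossip, and their momentum, Adam and quasi-Newton variants are symmetric. On a ring or torus of side $m$, we construct high-dimensional smooth non-convex risks that are hard for every symmetric method under every assignment of the data sets to the agents. For $T<m/6$ iterations, the squared gradient norm at every agent stays above order $1/(\log T\log\log T)$. Plain distributed SGD with randomly placed data attains $O(1/\log T)$, so it is nearly optimal in this class. For odd $m$ and all $T$, we obtain a lower bound of order $1/(1+T/m)$ up to logarithms, which is the known rate for adversarial placement. Symmetry is the cause: with randomly placed data and $T<m/6$, passing the models in one direction attains $O(T^{-2/5})$.

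## I. Introduction

Peer-to-peer learning is meant for large populations of devices, each of which holds little data and talks to few neighbors. George, Yang, Bai and Gurram [1] proved mean-square convergence of distributed stochastic gradient descent (SGD) on non-convex problems. On a ring of ten agents, they observed nearly centralized accuracy whether the data were split at random or by class. Convergence to local minima was later established in [2]. These results are asymptotic on a fixed network. They leave open whether an agent in a very large network can learn from a representative neighborhood without waiting for everyone else.

The standard non-convex rates deteriorate with the spectral gap of the network [3], [4], and so does the recent refinement in [5]. There is reason to suspect that this is pessimistic. Gap-free guarantees exist for convex problems [6], and bounds improve when neighborhoods hold representative data [7]. The known lower bounds [8]–[10] do not settle the matter. They split a chain-like function in the style of [11] between two distant groups of agents, and thus depend on an adversarial placement.

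We show that, on rings and tori, a broad class of gossip methods gains at most logarithmic factors in the worst case from any placement. The contributions are as follows.

1. We prove that no symmetric method has a polynomial rate that is uniform in the network size (Theorem 1). For randomly placed data and horizons below $m/6$, the update of [1] with tuned step-sizes is within a factor $\log\log T$ of the best symmetric method (Theorem 3).
2. On tori of odd side, we prove that the diameter-dependent lower bound of [9] holds for symmetric methods under *every* placement, up to logarithms (Theorem 2).
3. We show that both lower bounds fail once agents can tell left from right (Theorem 4).

The lower bounds are the main results, and they draw on three earlier ideas. That anonymous processors cannot break symmetry is due to Angluin [12]. Ng [13] used the invariance of a learning rule to prove lower bounds. Depth-robust graphs are due to Erdős, Graham and Szemerédi [14], and were used to enforce sequential work in [15]. The two upper bounds use standard arguments and are included for comparison.

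### A. Notation

All norms are Euclidean and $\otimes$ is the Kronecker product. The torus $\mathbb Z_m^d$ has $n=m^d$ vertices, with $i$ adjacent to $i\pm e_1,\dots,i\pm e_d$. The ring is the case $d=1$. The graph distance is $\operatorname{dist}$ and the Laplacian is $\mathcal L$. We write $C$ for positive absolute constants and $C_d$ for constants that depend only on $d$. Both may change from line to line.

## II. Distributed Machine Learning

There are $n$ data sets, with empirical risks $R_1,\dots,R_n:\mathbb R^{d_w}\to\mathbb R$. A *placement* is a bijection $\pi$ from agents to data sets, and it gives agent $i$ the objective $f_i=R_{\pi(i)}$. Each agent seeks a nearly stationary point of

$$
f(w)=\frac1n\sum_{c=1}^nR_c(w),
$$

which does not depend on the placement. As in [9] and [11], the dimension $d_w$ is unrestricted.

## III. Distributed SGD and Symmetric Methods

The update of [1], started from $w_i(0)=0$, is

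$$
w_i(k+1)=w_i(k)-\beta_k\sum_{j\sim i}\big(w_i(k)-w_j(k)\big)-\alpha_k g_i(k),\tag{1}
$$

where $g_i(k)$ estimates $\nabla f_i(w_i(k))$.

We place (1) in a much larger class. Each agent has a state $\mathsf x_i(k)$ in an arbitrary set on which the coordinate permutations of $\mathbb R^{d_w}$ act. For example, the state may be a list of scalars, vectors and matrices. In iteration $k$, the agent forms a query, a message and a new state:

$$
\begin{aligned}
w_i(k)&=\mathcal Q_k(\mathsf x_i(k)),\\
\mathsf m_i(k)&=\big(\mathsf x_i(k),\ f_i(w_i(k)),\ \nabla f_i(w_i(k))\big),\\
\mathsf x_i(k+1)&=\mathcal M_k\Big(\mathsf m_i(k),\ \big(\{\mathsf m_{i+e_l}(k),\mathsf m_{i-e_l}(k)\}\big)_{l\le d}\Big).
\end{aligned}\tag{2}
$$

The braces denote unordered pairs. An output is treated as a final query.

**Definition 1.** A method of the form (2) is *symmetric* if the maps $\mathcal Q_k,\mathcal M_k$ commute with all coordinate permutations, and all agents start from one state that these permutations fix.

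Memory, computation and message length are unlimited, and the maps need not be linear or continuous. With exact gradients and uniform gossip weights, the class contains:

- the update (1) with any step-sizes, including local steps and repeated or Chebyshev-accelerated gossip;
- gradient tracking [17] and EXTRA [18];
- their variants with momentum, clipping, signs, deterministic rounding, Adam scaling, or local BFGS matrices started at the identity.

### A. Assumptions

**Assumption 1.** Each $\nabla R_c$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla R_c(w)-\nabla f(w)\|\le\zeta$ for all $c$ and $w$.

**Assumption 2.** The network is the torus $\mathbb Z_m^d$ with $m\ge7$.

**Assumption 3.** The estimate $g_i(k)$ is a function of $\pi(i)$, $w_i(k)$ and a fresh random seed. The seeds are independent of each other and of $\pi$. The estimate is unbiased and has variance at most $\sigma^2$.

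The lower bounds use exact gradients, which satisfy Assumption 3 for every $\sigma$.

## IV. Convergence Analysis

We build an objective whose stationary points consist of a *key* and an *answer*. Learning the answer requires at least two agents to query nearly the same key. A valid key magnifies small differences exponentially. In a symmetric method, each query is invariant under the reflection of the network about the agent that makes it. Two such reflections generate a translation. As a result, two agents cannot share a valid key until information has crossed a constant fraction of the torus.

**Theorem 1.** Let Assumption 2 hold, let $L,\Delta,\zeta>0$, and let $3\le T<m/6$. There are a dimension $d_w$ and risks satisfying Assumption 1 such that, for every placement, every symmetric method, every agent $i$ and every $k\le T$,

$$
\|\nabla f(w_i(k))\|^2\ \ge\ \frac1{C_d}\min\Big\{\zeta^2,\ \frac{L\Delta}{\log T\,\log\log T}\Big\}.\tag{3}
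$$

*Proof:* See Appendices B–D.

**Theorem 2.** Let Assumption 2 hold with $m$ odd, let $L,\Delta,\zeta>0$, and let $T\ge1$. There are a dimension $d_w$ and risks satisfying Assumption 1 such that, for every placement, every symmetric method and every $k\le T$,

$$
\|\nabla f(w)\|^2\ \ge\ \frac1{C}\min\Big\{\zeta^2,\ \frac{L\Delta}{(1+T/m)\log^3(nT)}\Big\}.\tag{4}
$$

Here $w$ may be any $w_i(k)$ or the network average $\frac1n\sum_iw_i(k)$.

*Proof:* See Appendices B–D.

The risks in both theorems are bounded below and have bounded derivatives of every positive order. They therefore meet all the regularity assumptions of [1], including Lipschitz Hessians.

**Remark 1.** For fixed $d$ and $\zeta^2\ge L\Delta/T$, the bound (4) is tight up to its logarithmic factor. Gradient descent without communication reaches a squared gradient norm of at most $\zeta^2+2L\Delta/T$. On a ring, the product of the matrices $I-\mathcal L/\lambda$ over the distinct nonzero eigenvalues $\lambda$ computes an exact average in $\lfloor m/2\rfloor$ symmetric rounds. Applying it along each axis simulates centralized gradient descent and reaches $C_dL\Delta/(1+T/m)$.

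**Theorem 3.** Let Assumptions 1–3 hold, let $3\le T<m/6$, and let the placement be uniformly random. Then (1) with $\beta_k=1/(4d)$ and $\alpha_k=\log T/(16LT)$ satisfies

$$
\frac1{nT}\sum_i\sum_{k<T}\mathbb E\|\nabla f(w_i(k))\|^2\le\frac{64L\Delta}{\log T}+\frac{C_d(\zeta^2+\sigma^2)}{T^{1/4}}.
$$

*Proof:* See Appendix E.

When $L\Delta/\log T\le\zeta^2\le L\Delta$ and $\sigma^2\le L\Delta$, Theorems 1 and 3 differ by a factor of order $\log\log T$.

Finally, consider the incremental method (cf. [21]) in which each agent hands its model to one neighbor:

$$
w_{i+e_1}(k+1)=w_i(k)-\alpha g_i(k),\qquad w_i(0)=0.\tag{5}
$$

With exact gradients, it violates Definition 1 only by distinguishing $e_1$ from $-e_1$.

**Theorem 4.** Under the hypotheses of Theorem 3, let $K=\lceil T^{4/5}\rceil$ and $\alpha=1/(4L\sqrt K)$. Then (5) satisfies

$$
\frac1{nK}\sum_i\sum_{k<K}\mathbb E\|\nabla f(w_i(k))\|^2\le\frac{16L\Delta+3\zeta^2+\sigma^2}{T^{2/5}}.
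$$

*Proof:* See Appendix F.

**Remark 2.** A single instance defeats all symmetric methods. The lower bounds therefore survive tuning in hindsight and shared random choices of step-sizes, communication times or output times. They do not cover agent identifiers, private randomness, directed links, or separate gradient evaluations at each neighbor's model.

## V. Application to Distributed Supervised Learning

Suppose each agent draws its data set independently and uniformly from a common population. Then $f$ is the expected risk, and the agents are statistically identical.

**Corollary 1.** Take the risks of Theorem 1 as the population. For each agent $i$, with probability at least $1-(2T+1)^{2d}/(2n)$, the bound (3) holds for every symmetric method and all $k\le T$.

*Proof:* These queries depend only on the data within distance $T$ of $i$. With the stated probability those data sets are distinct, and their assignment then extends to a placement. ∎

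To see the size of the effect, take a ring with randomly placed data, $\zeta^2=L\Delta$ and $\sigma=0$. Let the target be $\|\nabla f\|\le\epsilon$, with $\chi=L\Delta/\epsilon^2$ large. By Theorem 1, every symmetric method needs

$$
\Omega\big(\min\{n,\ e^{\chi/(C\log\chi)}\}\big)
$$

iterations in the worst case. On all sufficiently large rings, (5) reaches the target in mean square within $O(\chi^{5/2})$ iterations. A common sense of direction thus gives an exponential improvement that bias correction, acceleration and adaptive scaling cannot provide.

These are worst-case statements. The hard risks have a very large dimension, and we do not claim that they arise from a particular neural architecture.

## VI. Conclusion

For smooth non-convex problems on rings and tori, we determined the best rate of symmetric methods that is uniform in the network size, up to a factor $\log\log T$. Plain distributed SGD attains it to within that factor. On odd tori and at every horizon, the best placement of the data is as hard for symmetric methods as the worst placement, up to logarithms. It remains open whether the $\log\log T$ factor can be removed and whether similar bounds hold in fixed dimension.

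## Appendix

### A. Useful Lemmas

Fix a run of a symmetric method and a coordinate permutation $g$. Call the pair $(j,k)$ *blind to $g$* if $f_j\circ g=f_j$ in a neighborhood of $w_j(k)$.

**Lemma 1.**

(a) Let $\tau(j)=\pm j+x$ be a translation or point reflection of the torus. If $f_{\tau(j)}(gw)=f_j(w)$ for all $j$ and $w$, then $w_{\tau(j)}(k)=gw_j(k)$ for all $j$ and $k$.

(b) If every $(j,k)$ with $k<k_1$ and $\operatorname{dist}(i,j)\le k_1-k$ is blind to $g$, then $g$ fixes $w_i(k_1)$.

*Proof:* (a) Suppose $\mathsf x_{\tau(j)}(k)=g\mathsf x_j(k)$ for all $j$, as holds at $k=0$. The same relation then holds for the queries and messages. Since $\tau$ preserves the unordered pairs of opposite neighbors, it holds for the next states.

(b) We show by induction that $g$ fixes $\mathsf x_j(k)$ whenever $\operatorname{dist}(i,j)\le k_1-k$. A fixed state produces a fixed query. Differentiating $f_j\circ g=f_j$ at that query shows that the gradient is fixed. Fixed messages then produce a fixed next state. ∎

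**Lemma 2** (Depth-robust graphs [14]; see also [16]). There are absolute constants $\eta\in(0,1)$ and $C$ with the following property. For every $J\ge1$ there is a directed graph on $\{1,\dots,J\}$, with edges pointing to larger indices and out-degrees at most $C\log J$, in which deleting any set of at most $\eta J$ vertices leaves a directed path with at least $\eta J$ vertices.

This result is usually stated with in-degrees. Reversing all edges gives the form above, and small $J$ is covered by decreasing $\eta$.

### B. The Hard Instance

Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $h''$ is bounded,

$$
h'^2\le C\min\{h,1-h\}.\tag{6}
$$

Set $\theta=\eta/2048$ and $\mu=\eta^2/3600$. The construction has two integer parameters, $S\ge1$ and $N\ge2$. Let $J=\lceil C\log(SN)\rceil$, $D=SJ+1$ and $Q=D^2$. Choose this absolute constant $C$ large enough that

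$$
\eta J\ge4,\qquad 6QN^2\le2^{\eta J/4},\qquad 2Ne^{-\theta^2J/2}\le\tfrac1{100}.\tag{7}
$$

**Data vectors.** Give each data set $Q$ items, and add one further item called the pivot. Let $\Omega$ be the set of orderings of these $nQ+1$ items. For each non-pivot item $l$, let $X_l=1$ if it follows the pivot and $X_l=-1$ otherwise. Under the uniform law on $\Omega$, Laplace's rule of succession gives

$$
\mathbb E\big[X_l\mid (X_{l'})_{l'\in A}\big]=\frac{1}{|A|+2}\sum_{l'\in A}X_{l'}\qquad(l\notin A).\tag{8}
$$

Indeed, $l$ falls uniformly into one of the $|A|+2$ gaps formed by $A$ and the pivot. The vectors $x_l=X_l/\sqrt{|\Omega|}\in\mathbb R^\Omega$ therefore have norm one, are orthogonal to $\mathbf 1$, and have pairwise inner products $1/3$.

Let $a_c$ be the mean of the $Q$ vectors of data set $c$, and let $b_c$ be the first of them. Let $\bar a$ and $\bar b$ be the averages over $c$. Since $n\ge7$,

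$$
\|\bar a\|^2,\ \|\bar b\|^2\in[\tfrac13,\tfrac49],\qquad\|a_c-\bar a\|^2\le1/Q.\tag{9}
$$

**A localized feature map.** Let $z\in[-1,1]^I$ with $\|z\|^2=J$. Let $\mathbb P_z(\nu)=\prod_{l\in I}(2+\nu_lz_l)/4$ be the product law on $\{\pm1\}^I$ with mean $z/2$. Define

$$
\tilde\psi(z)(\nu)=\sqrt{\mathbb P_z(\nu)}\ h\Big(3+\frac{\langle\nu,z\rangle-J/2}{\theta J}\Big),\qquad\psi=\tilde\psi/\|\tilde\psi\|.
$$

Hoeffding's inequality and (7) give $\|\tilde\psi\|^2\ge1/2$. Hence $\psi(z)^2\le2\mathbb P_z$ entrywise.

**Stages and blocks.** Join stages $1,\dots,S$ by a graph from Lemma 2. Add a stage $S+1$ that has all the other stages as parents. Each stage $s\le S$ consists of $J$ nodes, also joined by a graph from Lemma 2. Stage $S+1$ has one node. Number the nodes $1,\dots,D$, stage by stage.

The model is $w=(t,u_1,\dots,u_D)$, with a scalar clock $t$ and one block for each node. Write

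$$
v_p=\frac{u_p}{\sqrt{1+\|u_p\|^2}},\qquad\hat u_p=\frac{(1,u_p)}{\sqrt{1+\|u_p\|^2}}.
$$

The *key* $z_s\in\mathbb R^{I_s}$ of a stage $s\le S$ is the concatenation of its $J$ unit vectors $\hat u_p$.

The spaces are defined recursively. For a stage $s$ and a node $p$ in it, put

$$
\Psi_s=\bigotimes_{s'\to s}\psi(z_{s'}),\qquad\phi_p=\bigotimes_{q\to p}\hat u_q^{\otimes32}.
$$

The second product is over the parents of $p$ within its stage. Empty products equal $1$, so both vectors have norm one. The coordinates of $\Psi_s$ are called the *rows* of stage $s$, and they form the set $\mathcal R_s=\prod_{s'\to s}\{\pm1\}^{I_{s'}}$. Let $E_s=\mathbb R^{\mathcal R_s}\otimes\mathbb R^\Omega$. The block $u_p$ ranges over the tensor product of the space of $\phi_p$ with $E_s$.

**Risks.** Define the targets

$$
y_{p,c}=\phi_p\otimes\Psi_s\otimes a_c\quad(p<D),\qquad y_{D,c}=\Psi_{S+1}\otimes b_c,
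$$

and let $\bar y_p$ be their averages over $c$. Put

$$
P_{p,c}=\|v_p\|^2-2\langle v_p,y_{p,c}\rangle+\|\bar y_p\|^2.
$$

The last term is a constant. The average of $P_{p,c}$ over $c$ is $P_p=\|v_p-\bar y_p\|^2$.

For $t\in[0,2D]$, let

$$
A_p(t)=h(t-p+1)-h(t/D-1),\qquad U(t)=\mu\big(2D\,h(t/D-1)-t\big).
$$

Both extend to smooth $2D$-periodic functions. The weights $A_p$ rise one at a time and then fall together. Finally, let $\omega(u)=\int_0^{\|u\|}h(x-1)\,dx$ and

$$
R_c(w)=U(t)+\sum_{p=1}^D\big[A_p(t)P_{p,c}(w)+\omega(u_p)\big].\tag{10}
$$

**Lemma 3.** Let $\Lambda=\log J+J\log S$. The risks (10) satisfy Assumption 1 with $L=C\Lambda$, $\Delta=CSJ$ and $\zeta=C$.

*Proof:* We have $R_c(0)=0$ and $|P_{p,c}|\le4$. This gives the bound on $\Delta$.

Next, differentiate $\tilde\psi$ in $z$ along a unit vector $e$. The logarithmic derivative of $\sqrt{\mathbb P_z}$ is

$$
Y=\frac12\sum_l\frac{\nu_le_l}{2+\nu_lz_l},
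$$

and $|Y'|\le1/2$. Under $\mathbb P_z$ the summands are independent, centered and bounded by $|e_l|$, so $\mathbb EY^4\le C$. The first two derivatives of the cutoff are at most $CZ$ and $CZ^2$, where $Z=|\langle\nu,e\rangle|/(\theta J)$. The variable $\langle\nu,e\rangle$ has mean at most $\sqrt J/2$ in absolute value and a bounded centered fourth moment, so $\mathbb EZ^4\le C$. Thus the first two derivatives of $\tilde\psi$, and hence of $\psi$, are bounded by $C$.

Now move $w$ along a line at unit speed, and denote derivatives by dots. We have $\|\dot{\hat u}_p\|\le\|\dot u_p\|$ and $\|\ddot{\hat u}_p\|\le3\|\dot u_p\|^2$. For a product $\Phi=\bigotimes_l\varphi_l$ of unit vectors, the relations $\dot\varphi_l\perp\varphi_l$ give

$$
\|\dot\Phi\|^2=\sum_l\|\dot\varphi_l\|^2,\qquad\|\ddot\Phi\|\le\sum_l\|\ddot\varphi_l\|+2\sum_l\|\dot\varphi_l\|^2.
$$

Let $V_p\le1$ be the sum of $\|\dot u_q\|^2$ over the blocks that enter $P_{p,c}$. Then $|\dot P_{p,c}|\le C\sqrt{V_p}$ and $|\ddot P_{p,c}|\le CV_p$.

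A block enters its own term, the last term, at most $C\log J$ other terms of its stage, and at most $CJ\log S$ terms of other stages. Hence $\sum_pV_p\le C\Lambda$. Also $\sum_p(|A_p'|+|A_p''|)\le C$ at every $t$. Together these give $|\ddot R_c|\le C\Lambda$.

Finally, $P_{p,c}-P_p$ is linear in $a_c-\bar a$ for $p<D$. So (9) gives $\|\nabla R_c-\nabla f\|\le C(D/\sqrt Q+1)\le C$. ∎

Given $w$, call a node *good* if $P_p\le1/900$. Call a stage $s\le S$ *good* if at most $\eta J$ of its nodes are not good.

**Lemma 4.** There is an absolute constant $\delta>0$ such that $\|\nabla f(w)\|\le\delta$ implies the following. There is a directed path of at least $\eta S$ good stages, and

$$
\|v_D-\Psi_{S+1}\otimes\bar b\|\le1/4.\tag{11}
$$

*Proof:* We first show that, for $A\in[0,1]$,

$$
\big\|\nabla_{u_p}\big(AP_p+\omega(u_p)\big)\big\|\ge A\sqrt{P_p}/C.\tag{12}
$$

If $\|u_p\|\le1$, then $\nabla\omega=0$ and the Jacobian of $u_p\mapsto v_p$ has eigenvalues at least $2^{-3/2}$. If $\|u_p\|\ge1$, we use $\|\bar y_p\|\le2/3$. The radial derivative is then at least

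$$
2A(1+\|u_p\|^2)^{-3/2}\big(2^{-1/2}-\tfrac23\big)+h(\|u_p\|-1)\ \ge\ A/C.
$$

This proves (12). Now take $\delta\le\mu/2$ and reduce $t$ modulo $2D$.

Suppose $t\in[p-1,p]$ for some $p\le D$. Then $\partial_tf=-\mu+A_p'P_p$, so $A_p'P_p\ge\mu/2$. By (6), both $A_p$ and $P_p$ are at least $1/C$. All later weights vanish, and the earlier terms do not involve $u_p$. So (12) gives $\|\nabla_{u_p}f\|\ge1/C$, which is impossible for small $\delta$.

Hence $t\in[D,2D]$. With $x=t/D-1$, all the weights equal $1-h(x)$, and

$$
\partial_tf=-\mu+h'(x)\Big(2\mu-\frac1D\sum_pP_p\Big).
$$

This forces $h'(x)\ge1/4$ and $\sum_pP_p<2\mu D\le4\mu SJ$.

By (6), the first inequality makes the common weight at least $1/C$. Then (12) with $p=D$ gives (11) for small $\delta$.

By the second inequality, fewer than $\eta^2SJ$ nodes fail to be good. So fewer than $\eta S$ stages fail to be good, and Lemma 2 supplies the path. ∎

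### C. Agents Cannot Share a Key

Fix a placement and a symmetric method. The construction treats all data sets alike, so we may name each data set after the agent that holds it. Then $f_i=R_i$.

A permutation of the coordinates of $E_s$ acts on the blocks of stage $s$. It acts on every tensor factor and fixes the leading coordinate of each $\hat u_q$. It therefore also permutes $I_s$ and $\{\pm1\}^{I_s}$. The maps $\phi_p$ and $\psi$ commute with these actions. We use two kinds of coordinate permutations of the whole model.

*Relabelings.* A permutation $\tau$ of the agents permutes the items, and hence $\Omega$. Stage by stage, it acts on both factors of $E_s$ and on the blocks. The resulting map $g_\tau$ satisfies $f_{\tau(j)}(g_\tau w)=f_j(w)$. Let $\iota_i$ be the relabeling induced by $j\mapsto2i-j$. By Lemma 1(a), $\iota_i$ fixes every query of agent $i$.

*Row permutations.* Let $\mathcal U\subseteq\mathcal R_s$, and let $\kappa$ be a permutation of $\Omega$. Define $\kappa^{\mathcal U}$ on $E_s$ by applying $\kappa$ in the rows of $\mathcal U$ and the identity in the other rows. Let it act trivially on earlier stages. On later stages, let it act through the induced permutations of their rows.

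A query $w'$, with keys $z'_{s'}$, *touches* the row $(\nu_{s'})_{s'\to s}$ if

$$
\langle\nu_{s'},z'_{s'}\rangle\ge J/2-3\theta J\quad\text{for every parent }s'.
$$

If $w'$ does not touch a row, that entry of $\Psi_s$ vanishes in a neighborhood of $w'$. Consequently:

> **(B)** The pair $(j,k)$ is blind to $\kappa^{\mathcal U}$ if $w_j(k)$ touches no row of $\mathcal U$. It is also blind if $\kappa a_j=a_j$, with $b_j$ in place of $a_j$ when $s=S+1$.

In either case, $\kappa^{\mathcal U}$ fixes $\Psi_s\otimes a_j$ (or $\Psi_{S+1}\otimes b_j$) near the query, so every term of (10) is unchanged.

Now fix a point $w$ with keys $z_s$. The *mass* of a set of rows is the sum of the squared entries of $\Psi_s(w)$ over that set. Say that $w'$ is *far at stage $s$* if $\langle z_s,z'_s\rangle\le(1-8\theta)J$.

**Lemma 5.** Let $s'\to s$. The rows of stage $s$ touched by any collection of at most $N$ queries that are far at stage $s'$ have mass at most $1/100$.

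*Proof:* For each such query, the mean of $\langle\nu,z'_{s'}\rangle$ under $\mathbb P_{z_{s'}}$ is at most $J/2-4\theta J$. By Hoeffding's inequality, it reaches $J/2-3\theta J$ with probability at most $e^{-\theta^2J/2}$. The $s'$-marginal of the mass is $\psi(z_{s'})^2\le2\mathbb P_{z_{s'}}$. A union bound and (7) finish the proof. ∎

**Lemma 6.** Let stage $s$ be good for $w$, and put $y=\Psi_s(w)\otimes\bar a$. Let $g$ be a product of at most $2^{\eta J/4}$ coordinate permutations of $E_s$, each of which fixes the stage-$s$ blocks of $w$ or those of $w'$. If $\langle y,gy\rangle\le\frac56\|y\|^2$, then $w'$ is far at stage $s$.

*Proof:* For a coordinate permutation $\gamma$ of $E_s$ and a node $p$ of the stage, define

$$
d_p(\gamma)=\|v_p-\gamma v_p\|=\|\hat u_p-\gamma\hat u_p\|.
$$

Then $d_p(\gamma\gamma')\le d_p(\gamma)+d_p(\gamma')$. Moreover,

$$
\frac{\langle\bar y_p,\gamma\bar y_p\rangle}{\|\bar a\|^2}=\frac{\langle y,\gamma y\rangle}{\|y\|^2}\prod_{q\to p}\Big(1-\frac{d_q(\gamma)^2}2\Big)^{32}.\tag{13}
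$$

Each factor in the product over $q$ lies in $[0,1]$.

Suppose $p$ is good and (13) is at most $5/6$. Then $\|\bar y_p-\gamma\bar y_p\|^2\ge\|\bar a\|^2/3\ge1/9$, so

$$
d_p(\gamma)\ge\tfrac13-\tfrac2{30}>\tfrac14.
$$

This has two consequences.

(i) We have $d_p(g)\ge1/4$ at every good node.

(ii) If $q\to p$, both nodes are good, and $d_q(\gamma)\ge1/8$, then $d_p(\gamma)\ge1/4$. Indeed, $\|v_q\|\le2/3+1/30=0.7$, so $0\le1-d_q(\gamma)^2/2\le127/128$, and $(127/128)^{32}<5/6$.

By Lemma 2, the stage contains a path of at least $\eta J$ good nodes. Apply (i) at its first node, and split the product $g$ into two halves. By subadditivity, one half moves that node by at least $1/8$. By (ii), this half moves the next node by at least $1/4$.

Repeat the splitting along the path. After at most $\lceil\eta J/4\rceil$ steps a single factor $\gamma$ remains. By (ii), it moves each of the remaining nodes by at least $1/4$, and there are at least $\eta J/2$ of them.

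This factor does not fix the blocks of $w$, so it fixes those of $w'$. Hence $\|\hat u_p-\hat u'_p\|\ge1/8$ at these nodes. Therefore $\|z_s-z'_s\|^2\ge\eta J/128=16\theta J$, which is the claim. ∎

**Lemma 7.** Let $\iota_iw=w$, and let stage $s$ be good for $w$. Suppose the rows of stage $s$ touched before time $k_0$ by agents other than $i$ have mass at most $1/100$. Let $r\ge1$ be such that a ball of radius $r$ has at most $N$ agents. Let $j$ satisfy

$$
\operatorname{dist}\big(0,\,2l(j-i)\big)>2r\quad\text{for some integer }1\le l\le N.\tag{14}
$$

Then $w'=w_j(k)$ is far at stage $s$ for every $k\le k_0+r$.

*Proof:* Let $\mathcal U_\varnothing$ be the set of rows touched by no agent before time $k_0$. Let $\mathcal U_x$ be the set touched before time $k_0$ by agent $x$ and by no other agent. By Lemma 1(a), every translation or point reflection $\tau$ preserves $\mathcal U_\varnothing$ and maps $\mathcal U_x$ to $\mathcal U_{\tau(x)}$. By hypothesis, $\mathcal U_\varnothing\cup\mathcal U_i$ has mass at least $0.99$, so one of the following cases holds.

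*Case 1: $\mathcal U_i$ has mass at least $1/2$.* By (14), $2j-i\ne i$. On the rows $\mathcal U_{2j-i}$, the vector $\iota_j\Psi_s$ has norm at least $2^{-1/2}$, while $\Psi_s$ has norm at most $0.1$. So $\|\Psi_s-\iota_j\Psi_s\|\ge0.6$, and $\langle\Psi_s,\iota_j\Psi_s\rangle\le0.82<5/6$. Since $\iota_j$ fixes both $\bar a$ and $w'$, Lemma 6 applies with $g=\iota_j$.

*Case 2: $\mathcal U_\varnothing$ has mass at least $0.49$.* Let $\mathcal K$ be the group of permutations of $\Omega$ that fix the item vectors of all agents within distance $r$ of $j$. Let $M\le QN$ be the number of these items.

For $\kappa\in\mathcal K$, the map $\kappa^{\mathcal U_\varnothing}$ fixes $w'$. To see this, apply Lemma 1(b) and (B). Queries made before time $k_0$ touch no row of $\mathcal U_\varnothing$. The relevant later queries are made within distance $r$ of $j$.

The map $g_0=(\iota_j\iota_i)^l$ is the relabeling by the translation $2l(j-i)$. By (14), $\mathcal K'=g_0\mathcal Kg_0^{-1}$ is the corresponding group for a disjoint ball. On $E_s$ we have

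$$
(g_0\kappa g_0^{-1})^{\mathcal U_\varnothing}=g_0\,\kappa^{\mathcal U_\varnothing}g_0^{-1}.
$$

This is a product of $4l+1$ permutations, each of which fixes $w$ or $w'$.

View permutations of $\Omega$ as matrices. The means of uniformly random elements of $\mathcal K$ and $\mathcal K'$ are the conditional expectations $\mathsf E$ and $\mathsf E'$ given the item signs in the two balls. Let $\bar x$ and $\bar x'$ be the means of the item vectors in these balls, and put $\lambda=M/(M+2)$. By (8),

$$
\mathsf E\bar x'=\lambda\bar x,\qquad\mathsf E'\bar x=\lambda\bar x',\qquad\mathsf E\bar a=\lambda_0\bar x\quad\text{for some }\lambda_0\in[0,1].
$$

Also $\langle\bar a,\bar x'\rangle=\|\bar a\|^2$ by exchangeability. Hence

$$
\langle\bar a,(\mathsf E'\mathsf E)^M\bar a\rangle\le\lambda^{2M-1}\|\bar a\|^2\le\tfrac13\|\bar a\|^2.
$$

The left side is the mean of $\langle\bar a,\gamma\bar a\rangle$ over alternating products $\gamma$ of $2M$ independent uniform elements of $\mathcal K'$ and $\mathcal K$. So some such product satisfies $\langle\bar a,\gamma\bar a\rangle\le\|\bar a\|^2/3$.

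For $g=\gamma^{\mathcal U_\varnothing}$ we obtain

$$
\langle y,gy\rangle\le\big(1-\tfrac23\cdot0.49\big)\|y\|^2<\tfrac56\|y\|^2.
$$

This $g$ is a product of $M(4l+2)\le6QN^2$ permutations that each fix $w$ or $w'$. By (7), Lemma 6 applies. ∎

### D. Proofs of Theorems 1 and 2

We first show that, for the risks (10), every point $w$ named in either theorem has $\|\nabla f(w)\|>\delta$. Suppose not, so that Lemma 4 applies to $w$. If $w=w_i(k)$, then $\iota_iw=w$. If $w$ is a network average, Lemma 1(a) gives $\iota_iw=w$ for every $i$, and we fix any $i$.

*The setting of Theorem 1.* Take $S=1$ and $N=T(2T+1)^d$. By Lemma 4, stage 1 is good. Let $\mathcal N$ be the set of agents $j\ne i$ within distance $T$ of $i$.

For $j\in\mathcal N$, some coordinate of $j-i$ has absolute value in $[1,T]$. So for some $l\le T+1$, that coordinate of $2l(j-i)$ has absolute value in $(2T,4T]$. Since $m>6T$, condition (14) holds with $r=T$. Lemma 7 with $k_0=0$ shows that all queries made by $\mathcal N$ before time $T$ are far at stage 1.

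*The setting of Theorem 2.* Take

$$
r=\lceil m/6\rceil-1\ge m/12,\qquad S=\lceil T/(\eta r)\rceil,\qquad N=nT.
$$

Let $\mathcal N$ be the set of all agents other than $i$. Since $m$ is odd, for $j\in\mathcal N$ some coordinate of $2(j-i)$ generates a nontrivial subgroup of $\mathbb Z_m$. Such a subgroup contains an element at distance at least $m/3>2r$ from zero. So (14) holds.

Lemma 4 gives a path $s_1\to\dots\to s_b$ of good stages with $br\ge T$. We claim that all queries made by $\mathcal N$ before time $\min\{qr,T\}$ are far at stage $s_q$. For $q=1$, this is Lemma 7 with $k_0=0$. For $q>1$, the claim for $q-1$ and Lemma 5 verify the mass hypothesis of Lemma 7 with $k_0=\min\{(q-1)r,T\}$. The claim follows by induction. In particular, all queries made by $\mathcal N$ before time $T$ are far at stage $s_b$.

*The contradiction.* In both settings, Lemma 5 yields a set of rows of stage $S+1$ that has mass at least $0.99$ and that no agent in $\mathcal N$ touches before time $T$. Take such a row $\nu$, and any permutation $\kappa$ of $\Omega$ with $\kappa b_i=b_i$.

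By (B) and Lemma 1(b), the map $\kappa^{\{\nu\}}$ fixes $w_i(k)$ for $k\le T$. In the second setting it fixes the queries of every agent up to time $T$, and hence their averages. Thus it fixes $w$.

Row $\nu$ of $v_D$ is therefore constant on each of the two level sets of $b_i$, so it lies in $\operatorname{span}\{\mathbf 1,b_i\}$. Since $\langle\bar b,b_i\rangle=\|\bar b\|^2$, the squared distance from $\bar b$ to this span is

$$
\|\bar b\|^2(1-\|\bar b\|^2)\ge2/9.
$$

Summing over these rows gives

$$
\|v_D-\Psi_{S+1}\otimes\bar b\|^2\ge0.99\cdot\tfrac29>\tfrac1{16},
$$

which contradicts (11).

*Scaling.* Replace $R_c(w)$ by $(\epsilon^2/\ell)R_c(\ell w/\epsilon)$, where

$$
\ell=\frac{L}{C\Lambda},\qquad\epsilon^2=\frac1C\min\Big\{\zeta^2,\frac{L\Delta}{SJ\Lambda}\Big\}.
$$

For suitable constants, Lemma 3 shows that Assumption 1 holds. A symmetric method for the scaled risks corresponds to a symmetric method for (10). So the gradient norm at the points in question exceeds $\delta\epsilon$.

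In the first setting, $SJ\Lambda=J\log J\le C_d\log T\log\log T$. In the second, $SJ\Lambda\le C(1+T/m)\log^3(nT)$. These give (3) and (4). ∎

### E. Proof of Theorem 3

We use a stability argument of the kind in [19]. Put $\tau=\frac1{16}\log T$, so that $\alpha=\tau/(LT)\le1/L$. Let $x_k$ be gradient descent on $f$ from $0$ with this step-size. Then

$$
\frac1T\sum_{k<T}\|\nabla f(x_k)\|^2\le\frac{2L\Delta}{\tau}.
$$

Let $W=I-\mathcal L/(4d)$, and stack the errors $w_i(k)-x_k$ into $\mathbf e_k$. Then

$$
\mathbf e_k=-\alpha\sum_{l<k}W^{k-1-l}(\mathbf r_l+\mathbf h_l+\boldsymbol\xi_l).
$$

Here $\|\mathbf r_l\|\le L\|\mathbf e_l\|$, the blocks of $\mathbf h_l$ are $\nabla f_i(x_l)-\nabla f(x_l)$, and $\boldsymbol\xi_l$ is the gradient noise. Write $\|\cdot\|_*^2=\mathbb E\|\cdot\|^2/n$.

The points $x_l$ do not depend on the placement. The blocks of $\mathbf h_l$ are therefore exchangeable and sum to zero, so distinct blocks have nonpositive expected inner product. The entries of $W$ are nonnegative, and its eigenvalues lie in $[0,1]$. Thus, for $t\le T$,

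$$
\|W^t\mathbf h_l\|_*^2\le\frac{\zeta^2}n\operatorname{tr}W^{2t}\le\frac{\zeta^2}m\sum_{q=0}^{m-1}e^{-2t\sin^2(\pi q/m)/d}\le\frac{C_d\zeta^2}{\sqrt{t+1}}.
$$

The noise terms are orthogonal martingale differences. Hence

$$
\|\mathbf e_k\|_*\le\alpha L\sum_{l<k}\|\mathbf e_l\|_*+C_d\,\alpha\big(\zeta T^{3/4}+\sigma T^{1/2}\big).
$$

Grönwall's inequality and $\tau e^\tau\le T^{1/8}$ give $L\|\mathbf e_k\|_*\le C_d(\zeta+\sigma)T^{-1/8}$. The theorem follows from

$$
\|\nabla f(w_i(k))\|^2\le2\|\nabla f(x_k)\|^2+2L^2\|w_i(k)-x_k\|^2.\qquad∎
$$

### F. Proof of Theorem 4

Follow one model $x_k=w_{i+ke_1}(k)$, and let $g_k$ be its gradient estimate. This model visits distinct agents. Given its history, the next data set is uniform among the $n-k$ that it has not visited.

The deviations $\nabla R_c-\nabla f$ sum to zero over $c$. So for $k<K$, the conditional bias of $g_k$ is at most $\zeta k/(n-k)\le\zeta T^{-1/5}$. Its conditional second moment is at most $2\|\nabla f(x_k)\|^2+2\zeta^2+\sigma^2$.

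As in [20], smoothness and $\alpha\le1/(4L)$ give

$$
\frac\alpha4\,\mathbb E\|\nabla f(x_k)\|^2\le\mathbb E\big[f(x_k)-f(x_{k+1})\big]+\frac\alpha2\zeta^2T^{-2/5}+L\alpha^2(\zeta^2+\sigma^2).
$$

Sum over $k<K$, divide by $\alpha K/4$, and average over $i$. ∎
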